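# A Short Proof of Sample Efficiency for Delayed Q-Learning with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grande, Walsh and How (2014) state that their model-free algorithm DGPQ is sample efficient (PAC-MDP) in continuous state spaces. This paper gives a short proof that replaces the known-state MDP by a direct count and one supermartingale. The statement needs a qualification, because we show that it is false as printed for the radial basis function (RBF) kernel. For a piecewise constant kernel, we prove it for the unchanged algorithm, with the published bound up to constants and with two logarithmic factors removed. For an RBF kernel of suitable bandwidth, we prove it up to polylogarithmic factors after deleting one condition from the update test.

## 1. Introduction

Delayed GPQ (DGPQ) is a reinforcement learning (RL) algorithm that uses Gaussian processes (GPs) to decide when to lower an optimistic value function. The main result of Grande et al. (2014), their Theorem 2, bounds the number of steps on which it acts suboptimally. Their argument uses seven lemmas, a learnability theorem for GPs, and the general PAC-MDP theorem of Strehl et al. (2009). The proof given here uses none of these.

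First, we isolate the one property required of the GP and verify it for two kernels (Section 3). For a piecewise constant *cell kernel*, this takes one application of the Azuma–Hoeffding inequality. The RBF kernel takes more work, because the regression target is only Lipschitz and the inputs depend on earlier noise.

Second, we show that the printed theorem needs a correction (Section 4). DGPQ tests a state only when a sample at that state takes the variance below a threshold. With the RBF kernel, samples at neighboring states can do this first, and the agent can then repeat a worthless action forever. One must therefore change either the kernel or the test, and we treat both options.

Third, we give the short proof of sample efficiency (Section 5). On all but boundedly many steps, the algorithm changes nothing and has a small Bellman residual. A supermartingale turns this count into the PAC-MDP bound. **For the unchanged algorithm with the cell kernel, the proof consists of Lemmas 1, 4 and 5.** Lemmas 2 and 3 serve only to cover the RBF kernel.

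## 2. Background

### 2.1. Reinforcement Learning

Consider a Markov decision process (MDP) with a compact metric state space $(S,\rho)$, finite action set $A$, transition kernel $T$ and discount $\gamma\in[0,1)$. Rewards lie in $[0,R_{\max}]$ and have mean $R(s,a)$. Put $V_{\max}=R_{\max}/(1-\gamma)$ and

$$(BQ)(s,a)=R(s,a)+\gamma\int\max_b Q(s',b)\,T(ds'\mid s,a).$$

Let $\mathcal Q$ be the set of functions $S\times A\to[0,V_{\max}]$ that are $L$-Lipschitz in the state, where $L>0$ is the constant given to the algorithm.

**Definition 1** The MDP is **continuous** if $B\mathcal Q\subseteq\mathcal Q$.

In particular, $Q^*=\lim_j B^j0\in\mathcal Q$. Grande et al. do not define "continuous MDP", but they appeal to Lipschitz continuity both of $Q^*$ and of the functions that a GP learns. Definition 1 makes this explicit. Section 4.2 shows that a condition on $Q^*$ alone would not suffice.

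Let $\mathcal F_t$ be the history up to arrival at $s_t$. The value of the running algorithm is $V^{\mathcal A_t}(s_t)=\mathbb E[\sum_{j\ge0}\gamma^jr_{t+j}\mid\mathcal F_t]$. Let $\mathcal N_S(r)$ be the least number of balls of radius $r$ that cover $S$. We assume $0<\epsilon<V_{\max}$, since otherwise every policy is $\epsilon$-optimal, and write

$$\epsilon_1=\frac{\epsilon(1-\gamma)}3,\qquad H=\frac{V_{\max}}{\epsilon_1}=\frac{3R_{\max}}{\epsilon(1-\gamma)^2}\ge3,\qquad \eta=\mathcal N_S\Big(\frac{\epsilon_1}{32L}\Big).$$

Fix a partition of $S$ into $\eta$ Borel **cells** of diameter at most $\epsilon_1/(16L)$.

**Definition 2** Step $t$ is a **mistake** if $V^{\mathcal A_t}(s_t)<V^*(s_t)-\epsilon$. An algorithm is **PAC-MDP** if, with probability at least $1-\delta$, its number of mistakes is polynomially bounded in $|A|$, $\eta$, $H$ and $1/\delta$.

### 2.2. Gaussian Processes

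Take a zero-mean GP with kernel $k$ and noise parameter $\omega^2>0$. Given data $(x_i,z_i)$ with Gram matrix $K$, its posterior mean and variance at $x$ are

$$\mu(x)=\sum_iw_iz_i,\qquad \sigma^2(x)=k(x,x)-\sum_iw_ik(x_i,x),\qquad w=(K+\omega^2I)^{-1}\big(k(x_i,x)\big)_i.\tag{1}$$

Adding data never increases the variance. We write the algorithm's variance threshold as $\sigma^2_{tol}=\omega^2/n$. The RBF kernel on $\mathbb R^d$ is $k(x,y)=\exp(-|x-y|^2/2\theta^2)$.

We use three standard inequalities, the last only for the RBF kernel. In the last two, the $\xi_i$ are martingale differences, each conditionally confined to an interval of length $2V_{\max}$.

- **Ville.** A nonnegative supermartingale satisfies $\Pr(\sup_tM_t\ge b)\le \mathbb EM_0/b$.
- **Azuma–Hoeffding.** $\Pr(|\sum_{i\le n}\xi_i|\ge b)\le2\exp(-b^2/(2nV_{\max}^2))$.
- **Self-normalized bound** (Abbasi-Yadkori, 2012; Whitehouse et al., 2023, Theorem 1). Let $\phi_i$ be predictable vectors in a separable Hilbert space, with Gram matrices $K_N$, and let $\lambda>0$. With probability at least $1-e^{-\lambda}$, for all $N$ and all vectors $f$,

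$$\Big(\sum_{i\le N}\langle f,\phi_i\rangle\xi_i\Big)^2\le V_{\max}^2\Big(\log\det(I+K_N/\omega^2)+2\lambda\Big)\Big(\omega^2\|f\|^2+\sum_{i\le N}\langle f,\phi_i\rangle^2\Big).\tag{2}$$

### 2.3. Related Work

DGPQ combines Delayed Q-learning (Strehl et al., 2006; 2009) with the Lipschitz upper bounds of C-PACE (Pazis & Parr, 2013). The count of overwrites and the induction for optimism in Lemma 4 come from these papers and from Grande et al. (2014). We know of no independent later proof for DGPQ. Our comparisons refer to the published text, not its supplement.

The closest precedent for Lemma 5 is Zhang et al. (2021), who bound sample complexity by sums of clipped Bellman errors. They unroll the Bellman equation over a truncated horizon and account for policy changes within it. We clip the value gap and use a one-step inequality, so no truncation is needed.

Definition 3 below is a version of KWIK learning (Li et al., 2011). The RBF analysis uses information gain (Srinivas et al., 2010), bounded by a finite-rank splitting (Vakili et al., 2021) and applied on small cubes (Janz et al., 2020). Lemma 2 adapts the exponential conjugation method of Combes & Thomas (1973).

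## 3. GPs for Learning Bellman Residuals

A **stream** is a finite or infinite sequence of pairs $(x_t,z_t)\in S\times[-V_{\max},V_{\max}]$. The past determines whether the stream continues and what $x_t$ is. Given the past, $z_t$ has mean $g(x_t)$, where $g:S\to[-V_{\max},V_{\max}]$ is a fixed $2L$-Lipschitz function. Write $\xi_t=z_t-g(x_t)$. The GP **stores** $(x_t,z_t)$ exactly when its current variance at $x_t$ exceeds $\sigma^2_{tol}$.

**Definition 3** For $0<p<1$, a GP is **$(m,p)$-reliable** if, on every stream, it stores at most $m$ points and, with probability at least $1-p$, at all times and for all $x\in S$,

$$\sigma^2(x)\le\sigma^2_{tol}\quad\Longrightarrow\quad|\mu(x)-g(x)|\le\epsilon_1/2.\tag{3}$$

### 3.1. Learning with the Cell Kernel

The cell kernel has $k(x,y)=\omega^2$ when $x$ and $y$ share a cell, and $k(x,y)=0$ otherwise.

**Lemma 1** With the cell kernel and $n=\lceil32H^2\log(2\eta/p)\rceil$, the GP is $(\eta n,p)$-reliable.

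**Proof** In a cell holding $j$ points, (1) gives $\mu=\sum_i z_i/(j+1)$, summed over that cell, and $\sigma^2=\omega^2/(j+1)$. So the variance reaches the threshold, and storage stops, exactly when $j=n-1$. For $x$ in such a full cell,

$$|\mu(x)-g(x)|\le\frac1n\Big|\sum_i\xi_i\Big|+\frac1n\sum_i|g(x_i)-g(x)|+\frac{|g(x)|}n.$$

The last two terms are each at most $\epsilon_1/8$, by the diameter of the cell and because $n\ge8H$. Apply Azuma–Hoeffding to the noise of the cell's successive stored points, padded with zeros. The first term exceeds $\epsilon_1/4$ with probability at most $2e^{-n/(32H^2)}\le p/\eta$. A union bound over cells finishes the proof. ∎

### 3.2. Learning with the RBF Kernel

We first show that distant observations get negligible weight, however the inputs are placed. Below, $Z$ is a standard normal vector in $\mathbb R^d$.

**Lemma 2** Consider the RBF kernel with $\theta=1$ and $N$ data points. If $\lambda\ge1$, $8(N+1)\le\omega^2e^\lambda$ and $\sigma^2(x)\le\omega^2$, then $|w_i|\le2e^{-|x_i-x|/\sqrt\lambda}$ for every $i$.

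**Proof** Translate so that $x=0$, and put $x_0=0$, $\nu_0=1$ and $\nu_i=-w_i$. By (1), $\sum_{j\ge0}k(x_i,x_j)\nu_j$ equals $\sigma^2(x)$ for $i=0$ and $-\omega^2\nu_i$ for $i\ge1$.

Take a vector $\alpha$ of length $\lambda^{-1/2}$ and set $u_i=\nu_ie^{\alpha\cdot x_i}$. Multiplying the $i$th identity by $\nu_ie^{2\alpha\cdot x_i}$ and summing gives

$$\sum_{i,j\ge0}u_iu_je^{\alpha\cdot(x_i-x_j)}k(x_i,x_j)=\sigma^2(x)-\omega^2(|u|^2-1)\le\omega^2(2-|u|^2).$$

Since $e^{\alpha\cdot y-|y|^2/2}=e^{|\alpha|^2/2}\,\mathbb Ee^{\mathrm iZ\cdot(y-\alpha)}$, the left side equals

$$e^{|\alpha|^2/2}\,\mathbb E\Big[\cos(\alpha\cdot Z)\,\Big|\sum_ju_je^{\mathrm iZ\cdot x_j}\Big|^2\Big].$$

The cosine is negative with probability at most $2e^{-\pi^2\lambda/8}\le2e^{-\lambda}$, and the squared sum is at most $(N+1)|u|^2$. The left side is therefore at least $-4(N+1)e^{-\lambda}|u|^2\ge-\omega^2|u|^2/2$. Hence $|u|\le2$. Now choose $\alpha$ in the direction of $x_i$. ∎

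**Lemma 3** Let $S\subset\mathbb R^d$ carry the Euclidean metric. There is a constant $C=C(d,\omega)$ such that, with

$$\lambda=\lceil C\log(\eta H/p)\rceil,\qquad\theta=\frac{\epsilon_1}{L\lambda^{2d+3}},\qquad n=H^2\lambda^{6d+2},$$

the RBF GP is $(m,p)$-reliable for some $m=O(\eta H^2\lambda^{2d^2+10d+3})$.

**Proof** Implied constants depend only on $d$ and $\omega$, and not on $C$. Any fixed monomial in $\eta,H,1/p,\lambda$ is at most $e^{\lambda/2}$ once $C$ is large, and we use this freely.

Rescale so that $\theta=1$. Then $g$ has Lipschitz constant $2\epsilon_1\lambda^{-2d-3}$. Tile $\mathbb R^d$ with cubes of diameter 1, of which $O(\eta\lambda^{d(2d+3)})$ meet $S$.

*Storage.* Consider the first $N\le e^\lambda$ points stored in one cube. Let $K$ be their Gram matrix and $\Gamma=\log\det(I+K/\omega^2)$. Taking successive Schur complements gives $\Gamma=\sum_i\log(1+v_i/\omega^2)$, where $v_i$ is the variance at the $i$th point given only the earlier points of this cube. Since the point was stored, $v_i>\omega^2/n$. Thus $\Gamma\ge N/(2n)$.

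Place the origin in the cube and expand

$$k(x,y)=e^{-|x|^2/2}e^{-|y|^2/2}\sum_{j\ge0}\frac{(x\cdot y)^j}{j!}.$$

The terms with $j<\lambda$ give a positive semidefinite matrix of rank at most $\lambda^d$ and trace at most $N$. The others give a positive semidefinite matrix of trace at most $N/\lambda!$. Therefore

$$\frac N{2n}\le\Gamma\le\lambda^d\log\Big(1+\frac N{\omega^2}\Big)+\frac N{\omega^2\lambda!}=O(\lambda^{d+1}).\tag{4}$$

It follows that $N=O(n\lambda^{d+1})\le e^{\lambda/2}$. So the cube never reaches $\lfloor e^\lambda\rfloor$ points, and (4) holds at all times. Summing over cubes gives $m$.

*Accuracy.* Let $\phi$ be the feature map of $k$, and apply (2) to the stored points of each cube with $\phi_i=\phi(x_i)$. With probability at least $1-p$ it holds for all cubes. On this event, fix a time and a point $x$ with $\sigma^2(x)\le\omega^2/n$.

Put $f=(\omega^2I+\sum_i\phi_i\phi_i^\top)^{-1}\phi(x)$, summing over all stored points. In feature space, (1) reads

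$$w_i=\langle f,\phi_i\rangle,\qquad\omega^2\|f\|^2+\sum_iw_i^2=\sigma^2(x)/\omega^2\le1/n.\tag{5}$$

Let $J$ index the points in the $O(\lambda^{2d})$ cubes that meet the ball of radius $\lambda^2$ about $x$. These points are within $2\lambda^2$ of $x$. By (4) and (5), $\sum_J|w_i|\le\sqrt{|J|/n}=O(\lambda^{2d})$. Decompose

$$\mu(x)-g(x)=\sum_{i\notin J}w_iz_i+\sum_Jw_i\xi_i+\sum_Jw_i\big(g(x_i)-g(x)\big)-g(x)\Big(1-\sum_Jw_i\Big).$$

We bound the four terms in order, noting that $V_{\max}/\sqrt n=\epsilon_1\lambda^{-3d-1}$.

1. Lemma 2 gives $\sum_{i\notin J}|w_i|\le2me^{-\lambda}\le1/\sqrt n$. So the first term has size at most $V_{\max}/\sqrt n$.
2. By (2), (4) and (5), each cube contributes $O(V_{\max}\lambda^d/\sqrt n)$ to the second term. The total is $O(V_{\max}\lambda^{3d}/\sqrt n)$.
3. The third term is $O(\lambda^{2d}\cdot\lambda^2\cdot\epsilon_1\lambda^{-2d-3})$.
4. The function $c(y)=k(x,y)-\sum_Jw_ik(x_i,y)$ has integral $(2\pi)^{d/2}(1-\sum_Jw_i)$ over $\mathbb R^d$. By item 1, it is within $1/\sqrt n$ of the posterior covariance of $x$ and $y$, whose size is at most $\sigma(x)\le\omega/\sqrt n$. So its integral over $|y-x|\le3\lambda^2$ is $O(\lambda^{2d}/\sqrt n)$. The remaining integral is $O(\lambda^{2d}\Pr(|Z|>\lambda^2))=O(\lambda^{2d}e^{-\lambda})$. The fourth term is thus $O(V_{\max}\lambda^{2d}/\sqrt n)$.

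Each term is $O(\epsilon_1/\lambda)$, so (3) holds when $C$ is large. ∎

## 4. GPs for Model-Free RL

### 4.1. Delayed GPQ

We state Algorithm 1 of Grande et al. in the residual form they describe, with the prior mean subtracted from the labels. Start with $Q_0\equiv V_{\max}$ and one empty GP per action. At step $t$:

1. Take $a_t\in\arg\max_aQ_t(s_t,a)$, breaking ties by a fixed order. Observe $r_t$ and $s_{t+1}$. Below, $\mu$ and $\sigma^2$ refer to the GP of $a_t$.
2. If $\sigma^2(s_t)>\sigma^2_{tol}$, **store** $s_t$ with label $z_t=r_t+\gamma\max_bQ_t(s_{t+1},b)-Q_t(s_t,a_t)$.
3. If **[a point was just stored, and]** now $\sigma^2(s_t)\le\sigma^2_{tol}$ and $\mu(s_t)<-2\epsilon_1$, then **overwrite**: set
$$v_t=Q_t(s_t,a_t)+\mu(s_t)+\epsilon_1,\qquad Q_{t+1}(\cdot,a_t)=\min\{Q_t(\cdot,a_t),\;v_t+L\rho(\cdot,s_t)\},$$
and empty all the GPs. Values that are not overwritten carry over.

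DGPQ includes the bracketed condition, which is the test $\sigma_1^2>\sigma^2_{tol}$ in their line 13. We write DGPQ⁺ for the algorithm without it. Overwrites divide a run into **epochs**, within which $Q_t$ is fixed.

*For the cell kernel, DGPQ and DGPQ⁺ coincide.* If a step stores nothing, its cell was filled earlier in the epoch. The same value of $\mu$ was tested then and caused no overwrite, so it causes none now.

### 4.2. How DGPQ Can Stall

The two examples here explain the hypotheses of Theorem 1. They are not used in its proof.

**Proposition 1** There is an absolute constant $c_0>0$ with the following property. Suppose DGPQ uses an RBF kernel with $\theta\le1$ and $0<\sigma^2_{tol}\le c_0\min\{1,\omega^2\}$. Then there is a continuous two-action MDP on $[-1,1]$ in which it makes infinitely many mistakes with probability at least $1/8$.

**Proof** Write $\tau=\sigma^2_{tol}=\omega^2/n$. Asymptotics refer to $c_0\to0$, which forces $\tau\to0$ and $n\to\infty$.

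The action preferred in ties pays 0 and the other pays $R_{\max}$, so $V^*\equiv V_{\max}$. Under either action, $s$ moves to $0$ with probability $1/n$ and to $-s$ otherwise. This MDP satisfies Definition 1 for every $L$. Start at the point $h\in(0,1]$ for which $\beta:=k(h,-h)=1-\tau^{2/3}$.

With $j$ observations at each of $\pm h$ and $u=\omega^2/j$, equation (1) gives

$$\sigma^2(0)=\frac{(1-\sqrt\beta)^2+u}{1+\beta+u},\qquad\sigma^2(\pm h)=\frac u2\Big(\frac{1+\beta}{1+\beta+u}+\frac{1-\beta}{1-\beta+u}\Big).$$

For $j$ of order $n$, these are asymptotic to $u/2$ and $u$ respectively. Hence $\sigma^2(0)<\tau$ at $j=\lfloor0.6n\rfloor$, while $\sigma^2(\pm h)>\tau$ at $j=\lceil0.9n\rceil$.

With probability tending to $e^{-1.2}-e^{-1.8}>1/8$, the agent alternates between $\pm h$ for between $1.2n$ and $1.8n$ steps before reaching $0$. By monotonicity of the variance, no overwrite occurs during these steps, and $\sigma^2(0)<\tau$ on arrival. Nothing is stored afterwards, so the bracketed condition always fails. The agent then earns 0 forever. ∎

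For fixed $\omega$, the threshold in equation (9) of Grande et al. meets this hypothesis for all small $\epsilon$. Their PAC-MDP claim is therefore false as printed for the RBF kernel, and lowering the threshold does not repair it.

**Example (Lipschitz $Q^*$ is not enough).** Use the cell kernel with $R_{\max}=1$ and three small, widely separated cells. Put states $x_1,\dots,x_n$ in the first cell and $y_1,\dots,y_{n-1}$ alternately in the other two. The dynamics are:

- At $y_i$, both actions pay 0 and lead to $x_{i+1}$.
- At $x_i$ with $i<n$, the preferred action pays 1 and leads to $y_i$. At $x_n$, it pays $1-\gamma$ and stays.
- At every $x_i$, the other action pays 1 and stays.

The optimal action values are $V_{\max}-\gamma$ and $V_{\max}$ at every $x_i$, and $V_{\max}-1$ at every $y_i$. So $Q^*$ is $L$-Lipschitz. Started at $x_1$, the agent fills the first cell with zero labels and fills no other cell. It then stays at $x_n$ forever, with value 1 instead of $V_{\max}$.

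## 5. The Sample Complexity of DGPQ

We analyze DGPQ⁺ with an arbitrary reliable GP. Lemma 4 shows that almost every step is quiet in the sense below, and Lemma 5 bounds the mistakes in terms of the remaining steps. Put

$$\kappa=\lceil2H\rceil|A|\eta,\qquad p=\frac{\delta}{2|A|\kappa}.$$

**Definition 4** Step $t$ is **quiet** if it neither stores nor overwrites, and $(Q_t-BQ_t)(s_t,a_t)\le\frac52\epsilon_1$. Let $X_t=0$ on quiet steps and $X_t=1$ otherwise.

A step that stores nothing makes no use of the new transition. Thus $X_t$ is $\mathcal F_t$-measurable.

**Lemma 4** Suppose the GP is $(m,p)$-reliable. With probability at least $1-\delta/2$, we have $Q_t\ge Q^*$ for all $t$ and $\sum_tX_t\le\kappa(|A|m+1)$.

**Proof** Call an epoch *proper* if its function $Q$ is nonnegative, in which case $Q\in\mathcal Q$. Since $Q_t$ decreases with $t$, the proper epochs come first.

Every overwrite has $v_t<Q_t(s_t,a_t)-\epsilon_1$. If an earlier overwrite at time $u$ had the same cell and action, then $Q_t(s_t,a_t)\le v_u+\epsilon_1/16$, so $v_t<v_u-\epsilon_1/2$. Each cell and action therefore receives fewer than $2H$ nonnegative values. Hence there are at most $\kappa$ proper epochs.

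Condition on the history at the start of a proper epoch. Its steps with action $a$ form a stream with $g=(BQ-Q)(\cdot,a)$, which is $2L$-Lipschitz by Definition 1. So with probability at least $1-\kappa|A|p=1-\delta/2$, (3) holds for every action throughout every proper epoch. Assume this event.

If $Q_t\ge Q^*$, then the current epoch is proper, and an overwrite at time $t$ has

$$v_t\ge BQ_t(s_t,a_t)\ge BQ^*(s_t,a_t)=Q^*(s_t,a_t).$$

Since $Q^*$ is $L$-Lipschitz, $Q_{t+1}\ge Q^*$. By induction, $Q_t\ge Q^*$ always and every epoch is proper.

A step that neither stores nor overwrites has $\sigma^2(s_t)\le\sigma^2_{tol}$ and $\mu(s_t)\ge-2\epsilon_1$. (This is where the bracketed condition must be absent or redundant.) By (3), such a step is quiet. Each epoch has at most $|A|m+1$ other steps. ∎

**Lemma 5** Let $D_t=Q_t(s_t,a_t)-V^{\mathcal A_t}(s_t)$. With probability at least $1-\delta/2$,

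$$\#\{t:D_t>\epsilon\}\le4H\Big(2\sum_tX_t+\log\frac4\delta\Big).$$

**Proof** Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $y_t=(D_t-\frac56\epsilon)_+/V_{\max}\in[0,1]$. On a quiet step $Q_{t+1}=Q_t$, and $a_{t+1}$ is greedy, so

$$Q_t(s_t,a_t)\le\tfrac56\epsilon(1-\gamma)+R(s_t,a_t)+\gamma\,\mathbb E_tQ_{t+1}(s_{t+1},a_{t+1}).$$

Subtract the identity $V^{\mathcal A_t}(s_t)=R(s_t,a_t)+\gamma\,\mathbb E_tV^{\mathcal A_{t+1}}(s_{t+1})$. This gives $D_t-\frac56\epsilon\le\gamma\,\mathbb E_t[D_{t+1}-\frac56\epsilon]$, and hence $y_t\le\gamma\,\mathbb E_ty_{t+1}$. Since $\gamma(2-\gamma)\le1$, we get $\mathbb E_ty_{t+1}\ge(2-\gamma)y_t$ on quiet steps.

We claim that every step satisfies

$$\mathbb E_t[2-y_{t+1}]\le(2-y_t)\exp\Big(2X_t-\frac{1-\gamma}2y_t\Big).$$

If $X_t=0$, the left side is at most $2-y_t-(1-\gamma)y_t\le(2-y_t)(1-\frac{1-\gamma}2y_t)$, which suffices. If $X_t=1$, the right side is at least $e^{3/2}>2$. Therefore

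$$M_t=(2-y_t)\exp\sum_{u<t}\Big(\frac{1-\gamma}2y_u-2X_u\Big)$$

is a nonnegative supermartingale with $M_0\le2$. By Ville's inequality, it stays below $4/\delta$ with probability at least $1-\delta/2$. Since $2-y_t\ge1$, on that event

$$\sum_t\frac{1-\gamma}2y_t\le2\sum_tX_t+\log\frac4\delta.$$

Each step with $D_t>\epsilon$ contributes more than $\epsilon(1-\gamma)/(12V_{\max})=1/(4H)$ to the left side. ∎

The main result now follows.

**Theorem 1** Consider a continuous MDP, and let $0<\epsilon<V_{\max}$, $0<\delta<1$, $\epsilon_1=\epsilon(1-\gamma)/3$ and $\ell=\log(|A|\eta H/\delta)$. In each case below, with probability at least $1-\delta$, we have $Q_t(s_t,a_t)\ge V^*(s_t)$ for all $t$ and the stated bound holds.

**(a)** DGPQ, with the cell kernel and $\sigma^2_{tol}=\omega^2/\lceil32H^2\log(4|A|\eta\kappa/\delta)\rceil$, makes

$$O\big(|A|^2\eta^2H^4\ell\big)=O\Big(\frac{R_{\max}^4|A|^2\eta^2}{\epsilon^4(1-\gamma)^8}\,\ell\Big)$$

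mistakes. The implied constant is absolute.

**(b)** For Euclidean $S\subset\mathbb R^d$, DGPQ⁺ with the RBF kernel and the parameters of Lemma 3 makes $O\big(|A|^2\eta^2H^4\ell^{\,2d^2+10d+3}\big)$ mistakes. The implied constant depends only on $d$ and $\omega$.

**Proof** The GP is $(m,p)$-reliable by Lemma 1 or Lemma 3, and in case (a) the two algorithms coincide. With probability at least $1-\delta$, the conclusions of Lemmas 4 and 5 both hold. Then $Q_t(s_t,a_t)=\max_aQ_t(s_t,a)\ge V^*(s_t)$, so every mistake has $D_t>\epsilon$. The number of mistakes is thus at most

$$8H\kappa(|A|m+1)+4H\log(4/\delta).$$

Substituting $\kappa$ and $m$ gives both bounds. ∎

**Comparison with the published bound.** In this notation, bound (12) of Grande et al. has order

$$|A|^2\eta_0^2H^4\,\log\frac{|A|\eta_0H}\delta\;\log\frac1\delta\;\log\frac1{\epsilon(1-\gamma)},\qquad\eta_0=\mathcal N_S(\epsilon_1/L).$$

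Part (a) removes the last two logarithms. It uses their $\epsilon_1$, and their threshold (9) with different numerical constants. Our covering radius is smaller by a factor of 32, which amounts to rescaling $\epsilon$ by an absolute constant in their bound. In a $d$-dimensional normed space, $\eta\le65^d\eta_0$ by the usual volume argument.

Their statement also counts the steps with $Q_t(s_t,a_t)<V^*(s_t)-\epsilon$. On the event of Theorem 1 there are none.

## 6. Conclusions

Given a reliable GP, sample efficiency follows from two short lemmas. They need no known-state MDP, no accounting of attempted updates and no truncated horizon. With the cell kernel, the published guarantee holds for the unchanged algorithm, up to constants and with a smaller logarithmic factor. With the RBF kernel, the printed guarantee is false, and deleting one condition restores it for a suitable bandwidth. That case costs additional logarithmic factors, which we have not shown to be necessary.
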